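# Minimizing submodular functions on succinctly given semidistributive lattices, with application to maximum constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite lattice is determined by the table of the order between its join- and meet-irreducible elements, and it can be exponentially larger than this table. We study the minimization of a submodular function, given by an oracle, on a product of $n$ lattices given by such tables, each with at most $m$ irreducibles. We solve this problem exactly in time $n^{O(1)}m^{O(\log m)}$ when each factor is join- or meet-semidistributive, and in time $n^{O(k)}m^{O(k\log m)}$ when each factor lies in the $k$-fold Mal'tsev product of this class. The first case includes all finite bounded lattices, for which the Mal'tsev product theorem of Krokhin and Larose gives $n^{O(m)}$. For Tamari lattices our algorithm is polynomial. We also prove that arbitrary lattices require $2^{\Omega(m)}$ function evaluations in the worst case.

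**Keywords:** submodular function, semidistributive lattice, Mal'tsev product, oracle complexity, constraint satisfaction.

**AMS subject classification:** 90C27, 68Q25, 06B05.

## 1 Introduction

Minimization of submodular set functions is a basic polynomial-time problem of combinatorial optimization [12, 15, 22]. The algorithms for it extend to distributive lattices, and they never list the lattice: their running time is polynomial in the number of its irreducible elements.

Interest in non-distributive lattices comes partly from maximum constraint satisfaction [5]. Krokhin and Larose [17] proved that oracle-tractability of minimization on products of fixed finite lattices is preserved by Mal'tsev products, and deduced it for all finite bounded lattices. Diamonds were treated by Kuivinen [18] and by Fujishige et al. [9], and Mizutani [21] has recently treated all modular lattices. In these results the factors are fixed, or else the running time is measured by their cardinalities. The search space can be exponentially large only because it is a direct product.

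The aim of this paper is to remove that restriction. We make the factors part of the input and measure them by the number $m$ of their irreducible elements. Our main result (Theorem 4.10) is an exact algorithm with running time $n^{O(k)}m^{O(k\log m)}$ for products of $n$ lattices from a $k$-fold Mal'tsev product of join- or meet-semidistributive lattices. Already the case $k=1$ contains lattices of exponential size that need arbitrarily many applications of the theorem of [17]. The algorithm rests on an extension of Edmonds' greedy algorithm and min-max theorem [6] to join-semidistributive lattices. It is quasi-polynomial in general, and polynomial for Tamari lattices.

We also show that some condition on the lattices is necessary. Consider functions whose values are integers of magnitude polynomial in $m$, and count only evaluations. On a join- or meet-semidistributive lattice, polynomially many evaluations suffice for a randomized algorithm (Theorem 5.1). On arbitrary lattices, $2^{\Omega(m)}$ may be needed (Theorem 5.2).

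## 2 Submodularity, and lattices given by tables

This section sets up the problem and recalls what is known about it. All lattices are finite. We write $\sqsubseteq,\sqcap,\sqcup$ for the order and the operations, and $0,1$ for the least and greatest elements.

**Definition 2.1** *A real function $f$ on a lattice $\mathcal L$ is* submodular *if*
$$f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)\quad\text{for all }x,y\in\mathcal L,$$
*and* supermodular *if $-f$ is submodular.*

An element $a$ is *join-irreducible* if it has exactly one lower cover, denoted $a_*$. *Meet-irreducible* elements are defined dually. Let $J$ and $M$ be the sets of join- and meet-irreducibles. We call $|J|+|M|$ the *number of irreducibles*, and put
$$J_x=\{a\in J\mid a\sqsubseteq x\},\qquad M_x=\{b\in M\mid x\sqsubseteq b\}.$$
Then $x$ is the join of $J_x$ and the meet of $M_x$.

The *table* of $\mathcal L$ is the relation $\sqsubseteq$ between $J$ and $M$, also known as the standard context [10]. We encode $x$ by the characteristic vector $\chi_x\in\{0,1\}^J$ of $J_x$. The table converts $J_x$ to $M_x$ and back. Since $J_{x\sqcap y}=J_x\cap J_y$ and $M_{x\sqcup y}=M_x\cap M_y$, the lattice operations take polynomial time.

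**Lemma 2.2** *Every join-irreducible of an interval $[s,t]$ has the form $s\sqcup a$ with $a\in J_t\setminus J_s$, and every meet-irreducible has the form $t\sqcap b$ with $b\in M_s\setminus M_t$. The table of $[s,t]$ can be computed in polynomial time.*

**Proof:** Every element of $[s,t]$ other than $s$ is a join of the listed elements $s\sqcup a$. One of these is join-irreducible exactly when it is not a join of smaller ones. The argument for meets is dual. □

For a class $\mathbf C$ of lattices, possibly infinite, the problem SFM($\mathbf C$) is the following.

INSTANCE: The tables of $\mathcal L_1,\dots,\mathcal L_n\in\mathbf C$, and an oracle for a submodular function $f:\mathcal L_1\times\dots\times\mathcal L_n\to\mathbb Q$.

GOAL: Find a minimizer of $f$.

Throughout, $m\ge2$ bounds the number of irreducibles of each factor. *Time $T$* means at most $T$ evaluations and $T\cdot\beta^{O(1)}$ bit operations, where $\beta$ bounds the encoding length of the values of $f$. Thus the number of evaluations is bounded independently of these values. For finite $\mathbf C$, the problem is *oracle-tractable* if it is solvable in time polynomial in $n$.

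**Definition 2.3** *A lattice is* join-semidistributive *if $x\sqcup y=x\sqcup z$ implies $x\sqcup y=x\sqcup(y\sqcap z)$, and* meet-semidistributive *if the dual implication holds. Let $\mathbf S$ be the class of lattices with at least one of these properties.*

The *bounded* lattices, which are those obtained from the one-element lattice by doubling intervals, have both properties [8]. They include the distributive lattices, the Tamari lattices [11] and the weak orders on permutations [3]. The closed sets of any finite convex geometry form a join-semidistributive lattice [1].

**Definition 2.4** *The* Mal'tsev product *$\mathbf V\circ\mathbf W$ is the class of lattices having a congruence whose classes lie in $\mathbf V$ and whose quotient lies in $\mathbf W$. Let $\mathbf S_0$ consist of the one-element lattices, and let $\mathbf S_{k+1}=\mathbf S_k\circ\mathbf S$.*

Thus $\mathbf S_1=\mathbf S$. Restricting congruences shows that each $\mathbf S_k$ is closed under sublattices. Pulling back congruences shows that $\mathbf U\circ(\mathbf V\circ\mathbf W)\subseteq(\mathbf U\circ\mathbf V)\circ\mathbf W$. Hence $\mathbf S_k$ contains every Mal'tsev product of $k$ subclasses of $\mathbf S$, however it is bracketed.

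The two results closest to ours are the following.

**Theorem 2.5 ([17])** *For finite classes $\mathbf V$ and $\mathbf W$, oracle-tractability of* SFM($\mathbf V$) *and* SFM($\mathbf W$) *implies that of* SFM($\mathbf V\circ\mathbf W$).

**Theorem 2.6 ([21])** *A submodular function on a product of modular lattices $\mathcal L_1,\dots,\mathcal L_n$ can be minimized with a number of evaluations and arithmetic operations polynomial in $\sum_i|\mathcal L_i|$.*

Each use of Theorem 2.5 multiplies two running times. For a fixed bounded lattice, [17] uses it once per doubling, that is, once per join-irreducible. This gives $n^{O(m)}$. The next example shows that a better choice of congruences cannot avoid this growth.

**Example 2.7** Let $\mathcal K_0=\mathcal C_2$ be the two-element chain. Obtain $\mathcal K_{t+1}$ from $\mathcal K_t\times\mathcal C_2$ by adding a new bottom, a new top, and one element incomparable with all old elements. Then $\mathcal K_t\in\mathbf S$, and it has $6t+2$ irreducibles and more than $2^t$ elements. Any two old elements $x\sqsubset y$ form a pentagon with the three new ones. So every congruence of $\mathcal K_{t+1}$ with a modular quotient collapses $\mathcal K_t\times\mathcal C_2$. By induction, a Mal'tsev product of classes of modular lattices needs more than $t$ factors to contain $\mathcal K_t$. □

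Every nontrivial lattice in $\mathbf S$ has a two-element quotient, so each *fixed* lattice in $\mathbf S_k$ is oracle-tractable by Theorem 2.5. What is new below is that the exponent of $n$ depends only on $k$, and that the dependence on the lattice is quasi-polynomial in $m$ for fixed $k$.

## 3 Maximum constraint satisfaction

An instance of MAX CSP consists of variables $x_1,\dots,x_n$ and of 0-1 valued constraints $f_i(\mathbf x_i)$ with positive weights $\varrho_i$. One seeks an assignment maximizing $\sum_i\varrho_if_i(\mathbf x_i)$. If the constraints are supermodular on a lattice and their values are listed, linear programming solves the problem in polynomial time [24]. That linear program has a variable for every possible value of every $x_j$, so it does not handle exponentially large domains.

**Definition 3.1** *In* SUCCINCT MAX CSP($\mathbf C$), *each variable ranges over a lattice from $\mathbf C$ given by its table. Each constraint, of any arity, is a Boolean circuit promised to compute a supermodular predicate.*

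The objective function is supermodular and can be evaluated in polynomial time. Theorem 4.10 and Proposition 4.11 therefore give the following.

**Corollary 3.2** *An instance of* SUCCINCT MAX CSP($\mathbf S_k$) *of size $N$ can be solved with $N^{O(1)}n^{O(k)}m^{O(k\log m)}$ bit operations. If all domains are Tamari lattices, it can be solved in polynomial time.*

## 4 SFM and semidistributivity

In this section we prove the main theorem. In Subsections 4.1 and 4.2, $\mathcal L$ is join-semidistributive and $f$ is submodular on $\mathcal L$.

### 4.1 A greedy algorithm

As in [6, 18, 21], we bound $f$ from below by its increments along a chain. On convex geometries, such increments were studied in [2], and a greedy algorithm for a different linear program appears in [16]. The new point is that our chain depends on $f$: it is routed through minimizers of $f$ on certain intervals.

**Definition 4.1** *A* step *is a pair $(s,a)\in\mathcal L\times J$ with $a_*\sqsubseteq s$ and $a\not\sqsubseteq s$. Its* label *is $a$ and its* top *is $s\sqcup a$.*

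**Lemma 4.2** *Let $(s,a)$ be a step with top $t$. There is an element $v$ such that $[s,t]\setminus\{t\}=[s,v]$ and, for all $y\sqsubseteq t$,*
$$y\sqsubseteq v\iff a\not\sqsubseteq y.$$

**Proof:** Let $v$ be a lower cover of $t$ with $s\sqsubseteq v$. Then $a\not\sqsubseteq v$, which gives the forward implication. Now let $y\sqsubseteq t$ and $y\not\sqsubseteq v$. Then $v\sqcup y=t=v\sqcup a$, so $v\sqcup(y\sqcap a)=t$ by semidistributivity. Since $a_*\sqsubseteq v$, this forces $y\sqcap a=a$. Finally, $t$ is the only element of $[s,t]$ above $a$, so all the others lie below $v$. □

We call $[s,v]$ the *residual interval* of the step. It can be computed in polynomial time, since $v$ is the join of $\{c\in J_t\mid a\not\sqsubseteq c\}$. For every $u\in[s,v]$, the pair $(u,a)$ is a step with top $t$ and residual interval $[u,v]$.

A step $(u,a)$ is *good* if $u$ minimizes $f$ on its residual interval. A good step with top $t$ satisfies
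$$f(y\sqcap t)-f(y\sqcap u)\ \ge\ \chi_y(a)\bigl(f(t)-f(u)\bigr)\quad\text{for all }y\in\mathcal L.\tag{1}$$
Indeed, by submodularity the left side is at least $f(z)-f(u)$, where $z=(y\sqcap t)\sqcup u$. If $a\sqsubseteq y$, then $z=t$. Otherwise $z$ lies in the residual interval by Lemma 4.2, and so $f(z)\ge f(u)$.

Fix a linear ordering of $J$ that extends $\sqsubseteq$. For $s\sqsubseteq t$, the procedure CLIMB($s,t$) returns a sequence of steps.

1. If $s=t$, return the empty sequence.
2. Let $a$ be the first element of $J_t\setminus J_s$.
3. Find a minimizer $u$ of $f$ on the residual interval of $(s,a)$.
4. Return CLIMB($s,u$), followed by $(u,a)$, followed by CLIMB($s\sqcup a,t$).

The pair $(s,a)$ is a step, because every join-irreducible strictly below $a$ precedes $a$ and hence lies in $J_s$. The step $(u,a)$ is good. The sets $J_u\setminus J_s$, $\{a\}$ and $J_t\setminus J_{s\sqcup a}$ are disjoint subsets of $J_t\setminus J_s$.

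By induction, the procedure stops after at most $|J_t\setminus J_s|$ minimizations. It produces a chain $s=z_0\sqsubset\dots\sqsubset z_l=t$ and distinct labels $a_i\in J_t\setminus J_s$ such that $(z_{i-1},a_i)$ is a good step with top $z_i$. Define the *greedy vector* $w\in\mathbb R^J$ by $w(a_i)=f(z_i)-f(z_{i-1})$, with all other entries zero.

**Lemma 4.3** *The greedy vector has the following properties.*

1. *$w\cdot\chi_y\le f(y\sqcap t)-f(y\sqcap s)$ for all $y\in\mathcal L$.*
2. *$w\cdot p\ge\min_i f(z_i)-f(s)$ for every $p\in[0,1]^J$ that is non-increasing along the ordering.*

**Proof:** Part 1 is the sum of the inequalities (1) along the chain.

In part 2, $p$ is a convex combination of characteristic vectors of initial segments of the ordering, including the empty one. It therefore suffices to find, for each initial segment $I$, an index $i$ with $\sum_{c\in I}w(c)\ge f(z_i)-f(s)$. We use induction on $|J_t\setminus J_s|$.

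If $s=t$, or if the element $a$ from line 2 is not in $I$, then $I$ contains no label and we take $i=0$. Otherwise consider the three parts of the output. By induction, the first contributes at least $f(z)-f(s)$ for some $z\in[s,u]$. By the choice of $u$, this is at least $f(u)-f(s)$. The second part contributes $f(s\sqcup a)-f(u)$. By induction, the third contributes at least $f(z_i)-f(s\sqcup a)$ for some $i$. Adding the three bounds completes the proof. □

Let
$$Q=\{p\in[0,1]^J\mid p(c)\ge p(a)\text{ whenever }c\sqsubseteq a\}.$$
This polytope contains every $\chi_y$. Each $p\in Q$ is non-increasing along some linear extension of $\sqsubseteq$. By Lemma 4.3(2) and the minimax theorem, some convex combination $\bar w$ of greedy vectors for $[s,t]$ satisfies
$$\bar w\cdot p\ \ge\ \min_{[s,t]}f-f(s)\quad\text{for all }p\in Q.\tag{2}$$
This yields Edmonds' formula in the present generality.

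**Theorem 4.4** *If $\mathcal L$ is join-semidistributive and $f$ is submodular with $f(0)=0$, then*
$$\min f=\max\Bigl\{\sum_{a\in J}\min(w(a),0)\ \Bigm|\ w\in\mathbb R^J,\ w\cdot\chi_y\le f(y)\text{ for all }y\in\mathcal L\Bigr\}.$$

**Proof:** The inequality $\ge$ is immediate. Take $\bar w$ from (2) with $[s,t]=\mathcal L$, and let $e_a$ denote the unit vectors. By linear programming duality there are $\lambda_{ca}\ge0$ such that $w=\bar w-\sum_{c\sqsubseteq a}\lambda_{ca}(e_c-e_a)$ satisfies $w\cdot p\ge\min f$ on all of $[0,1]^J$. Hence $\sum_a\min(w(a),0)\ge\min f$. Moreover, $w\cdot\chi_y\le\bar w\cdot\chi_y\le f(y)$ by Lemma 4.3(1). □

### 4.2 The minimization algorithm

We use the ellipsoid method in the form given by Mizutani [21, Lemma 3.6]. We include a proof that accounts for the sizes of the numbers.

**Lemma 4.5** *Let $\psi:\mathbb Q^d\to\mathbb Q^d$ be given by an oracle. One can query $\psi$ at $d^{O(1)}$ points, each of encoding length $d^{O(1)}$, so that for every $\chi\in\{0,1\}^d$ some queried point $p$ satisfies $\psi(p)\cdot(\chi-p)\ge0$. The computation is polynomial in $d$ and the length of the answers.*

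**Proof:** By [12, Theorem 6.4.1], emptiness of a polyhedron $P\subseteq\mathbb R^d$ defined by inequalities of length $O(d)$ can be decided in oracle-polynomial time from a strong separation oracle. For $p\notin P$, such an oracle returns $c\neq0$ with $c\cdot(x-p)<0$ for all $x\in P$.

Run this algorithm. Given a query $p$, compute an integer vector $c$, of length polynomial in that of $p$, such that $c\cdot(\chi-p)$ and $\psi(p)\cdot(\chi-p)$ have the same sign for all $\chi\in\{0,1\}^d$. After clearing the denominators of $p$, this is done by the Frank–Tardos algorithm [7]. It preserves the signs of products with all integer vectors of $\ell_1$-norm below $N$, and its output has length polynomial in $d$ and $\log N$. If $c=0$, then $p$ works for every $\chi$ and we stop. Otherwise we answer $c$.

All answers are valid for $P=\emptyset$, so the algorithm reports emptiness in polynomial time. If the conclusion failed for some $\chi$, the same answers would be valid for $P=\{\chi\}$, a contradiction. □

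**Proposition 4.6** *Let $\mathcal L$ be join-semidistributive, and let $A$ be a down-set of $(J,\sqsubseteq)$. One can find $x\in\mathcal L$ with*
$$f(x)\le f(y)\quad\text{for all }y\text{ with }J_y\subseteq A$$
*in time polynomial in the size of the table, apart from polynomially many minimizations of $f$ on intervals. Each of these intervals lies inside the residual interval of a step with label in $A$.*

**Proof:** If $A=\emptyset$, take $x=0$. Otherwise let $t$ be the join of $A$. Identify $\mathbb R^A$ with the vectors in $\mathbb R^J$ that vanish outside $A$, and define $\psi:\mathbb Q^A\to\mathbb Q^A$ as follows.

If $p\notin Q$, a violated inequality of $Q$ gives a vector $\psi(p)$ with $\psi(p)\cdot(q-p)<0$ for all $q\in Q\cap\mathbb R^A$.

If $p\in Q$, choose a linear extension of $(J,\sqsubseteq)$ that begins with $A$ and along which $p$ is non-increasing. Run CLIMB($0,t$), and let $\psi(p)$ be the restriction of the greedy vector to $A$. In a call CLIMB($s,t$) with this $t$ and with $s\ne t$, we have $A\not\subseteq J_s$, so line 2 selects an element of $A$. All other minimizations take place inside the residual intervals of these steps.

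Apply Lemma 4.5, and let $x$ be the best element on all the chains produced. Suppose that $J_y\subseteq A$. Then $y\sqsubseteq t$ and $\chi_y\in Q\cap\mathbb R^A$. The point $p$ that the lemma provides for $\chi_y$ must lie in $Q$. For its greedy vector $w$, Lemma 4.3 gives
$$f(y)-f(0)\ \ge\ w\cdot\chi_y\ \ge\ w\cdot p\ \ge\ f(x)-f(0).\qquad\square$$

A residual interval may have almost as many irreducibles as $\mathcal L$, so plain recursion can be deep. We avoid this by a halving argument, in the spirit of Yannakakis' protocol for cliques and independent sets [25].

**Theorem 4.7** *A submodular function on a join-semidistributive lattice, given by a table with $m$ irreducibles, can be minimized in time $m^{O(\log m)}$.*

**Proof:** If $M=\emptyset$, the lattice has one element. Otherwise call $a\in J$ *light* if $|M\setminus M_a|\le|M|/2$, and *heavy* if not. The light elements form a down-set $A$.

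Recursively minimize $f$ on $[a,1]$ for each heavy $a$. Then apply Proposition 4.6 to $A$, performing its minimizations recursively, and return the best element found. This is correct, because every $y$ either lies above a heavy element or satisfies $J_y\subseteq A$.

If $a$ is heavy, then $[a,1]$ has at most $|M_a|<|M|/2$ meet-irreducibles by Lemma 2.2. If $a$ is light, then for every $s$ we have
$$M_s\setminus M_{s\sqcup a}\subseteq M\setminus M_a,$$
so every interval inside $[s,s\sqcup a]$ has at most $|M|/2$ meet-irreducibles.

Thus every recursive call at least halves $|M|$, and it does not increase $|J|$. The recursion has depth at most $1+\log_2m$. Each call makes $m^{O(1)}$ further calls and spends time $m^{O(1)}$ outside them. □

**Corollary 4.8** *If all $n$ factors are join-semidistributive, or all are meet-semidistributive, then* SFM *can be solved in time $n^{O(1)}m^{O(\log m)}$.*

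**Proof:** Submodularity is self-dual, so consider the first case. The product is join-semidistributive. It has at most $nm$ irreducibles, and its table is easily assembled. Apply Proposition 4.6 with $A=J$. A join-irreducible of the product has just one non-zero coordinate, so every residual interval is an interval of a single factor, with the other coordinates fixed. Theorem 4.7 applies to its subintervals. □

### 4.3 Mal'tsev products

Congruences are not part of the input, so we first show how to find them.

**Lemma 4.9** *Every lattice $\mathcal L$ has a least congruence $\theta$ with a join-semidistributive quotient. From the table of $\mathcal L$ one can compute, in polynomial time, the table of $\mathcal L/\theta$ and the least and greatest elements of any given $\theta$-class. The dual statement also holds.*

**Proof:** We use the following description of congruences [8, Theorem 2.35]. For distinct $a,c\in J$, write $a\to c$ if some $b\in M$ satisfies $a\sqsubseteq c\sqcup b$ and $a\not\sqsubseteq c_*\sqcup b$. Call $H\subseteq J$ *closed* if $a\in H$ and $a\to c$ imply $c\in H$. The congruences are in order-reversing bijection with the closed sets, where $x\,\theta_H\,y$ means $J_x\cap H=J_y\cap H$.

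Next, any failure of join-semidistributivity has a witness in $M\times J\times J$. Indeed, suppose that $t=x\sqcup y=x\sqcup z\ne x\sqcup(y\sqcap z)$. Choose $b$ maximal subject to $b\sqsupseteq x\sqcup(y\sqcap z)$ and $b\not\sqsupseteq t$. Its only upper cover is $b\sqcup t$, so $b\in M$. Neither $y$ nor $z$ is below $b$, so there are $a\in J_y\setminus J_b$ and $c\in J_z\setminus J_b$. Then $b\sqcup a=b\sqcup c=b\sqcup t$, whereas $b\sqcup(a\sqcap c)=b$.

The irreducibles of a quotient are images of irreducibles of $\mathcal L$. So we can test $\mathcal L/\theta_H$ by trying all triples $(b,a,c)\in M\times J\times J$. Start with $H=J$. While there is a witness modulo $\theta_H$, replace $H$ by its largest closed subset disjoint from $J_{b\sqcup a}\setminus J_{b\sqcup(a\sqcap c)}$. This gives the least congruence that contains $\theta_H$ and identifies $b\sqcup a$ with $b\sqcup(a\sqcap c)$. Every congruence above $\theta_H$ with a join-semidistributive quotient must make this identification. Since $H$ shrinks each time, we reach the required $\theta$ within $|J|$ rounds.

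The table of the quotient is obtained from the images of $J$ and $M$, as in Lemma 2.2. The class of $x$ runs from the join of $J_x\cap H$ to the join of $\{a\in J\mid(x\sqcup a)\,\theta\,x\}$. □

**Theorem 4.10** *For every $k\ge1$,* SFM($\mathbf S_k$) *can be solved deterministically in time $n^{O(k)}m^{O(k\log m)}$. The implied constants are absolute, and the algorithm is given neither $k$ nor any congruence.*

**Proof:** The algorithm is recursive and stops when all factors are trivial. At odd levels of the recursion, let $\theta_i$ be the least congruence of $\mathcal L_i$ with a join-semidistributive quotient. At even levels use the dual choice.

Following the proof of Theorem 2.5 in [17], define $f'$ on $\prod_i\mathcal L_i/\theta_i$ by letting $f'(X)$ be the minimum of $f$ on the product of classes $X$. If $x$ and $y$ attain $f'(X)$ and $f'(Y)$, then
$$f'(X)+f'(Y)\ge f(x\sqcap y)+f(x\sqcup y)\ge f'(X\sqcap Y)+f'(X\sqcup Y).$$
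So $f'$ is submodular, and we minimize it by Corollary 4.8. Each evaluation of $f'$ is a recursive call on a product of intervals, whose tables come from Lemmas 4.9 and 2.2. One more call recovers a minimizer of $f$.

We claim that two consecutive levels take a factor $\mathcal K\in\mathbf S_{j+1}$ to factors in $\mathbf S_j$. Let $\theta$ be a congruence of $\mathcal K$ with classes in $\mathbf S_j$ and quotient in $\mathbf S$. One of the two levels uses a semidistributive law that holds in $\mathcal K/\theta$. The factor $\mathcal K'$ at that level is a sublattice of $\mathcal K$, so its quotient by the restriction of $\theta$ satisfies the same law. Hence the congruence chosen on $\mathcal K'$ is contained in $\theta$. After both levels the factor is therefore a sublattice of a $\theta$-class, which proves the claim.

Thus all factors are trivial after $2k$ levels. Every value of every auxiliary function is a value of $f$, so the numbers do not grow. The total time is $(n^{O(1)}m^{O(\log m)})^{2k}$. □

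### 4.4 Tamari lattices

The Tamari lattice $\mathcal T_r$ orders the binary trees with $r$ nodes by rotation. It has exponentially many elements, but only $r(r-1)$ irreducibles. By [14], it is the set of maps $x:\{1,\dots,r\}\to\{1,\dots,r\}$, ordered pointwise, such that
$$i\le x(i),\qquad\text{and}\qquad i\le l\le x(i)\ \Rightarrow\ x(l)\le x(i).\tag{3}$$
Its join-irreducibles are the maps $a_{jk}$, for $j<k$, that send $j$ to $k$ and fix all other points.

**Proposition 4.11** *On products of Tamari lattices,* SFM *can be solved in time $(nm)^{O(1)}$.*

**Proof:** A chain in a factor has at most $m+1$ elements. So, by the proof of Corollary 4.8, it suffices to show that residual intervals in $\mathcal T_r$ are chains.

Let $(s,a_{jk})$ be a step, so that $s(j)=k-1$. Put $I=\{i\le j\mid s(i)=k-1\}$. Let $s'(i)=s(k)$ for $i\in I$, and $s'(i)=s(i)$ otherwise. We check (3) for $s'$. If $i\in I$, then $s$ maps both $[i,k-1]$ and $[k,s(k)]$ into themselves, so $s'$ is at most $s(k)$ on $[i,s(k)]$. If $i\notin I$ and $i\le l\le s(i)$ for some $l\in I$, then $i\le j$ and $s(i)\ge k-1$. Hence $s(i)\ge k$, and so $s(i)\ge s(k)=s'(l)$. The remaining instances of (3) are unchanged. Thus $s'\in\mathcal T_r$ and $s\sqcup a_{jk}\sqsubseteq s'$.

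Let $x\in[s,s']$. Since $x(k)=s(k)$, condition (3) gives $x(i)\in\{k-1,s(k)\}$ for $i\in I$. It also gives $x(i)\ge x(l)$ for $i<l$ in $I$. So $x$ is obtained from $s$ by raising an initial segment of $I$, and $[s,s']$ is a chain. □

## 5 The number of evaluations

In this section we count only oracle calls, and we allow randomization and unlimited computation between calls. We consider a single lattice, which may itself be a product.

### 5.1 Semidistributive lattices

**Theorem 5.1** *Let $\mathcal L\in\mathbf S$ have height $h\ge1$, and let $B\geq1$ be given. A minimizer of a submodular function $f:\mathcal L\to\{0,1,\dots,B\}$ can be found with probability at least $2/3$ using $O(h^3B^2\log|\mathcal L|)$ evaluations.*

Since $h\le|J|$ and $|\mathcal L|\le2^{|J|}$, this is $O(|J|^4B^2)$, however large $M$ is. For the weak order on the permutations of $r$ objects, the bound in the theorem is polynomial in $r$ and $B$.

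**Proof:** By duality, assume that $\mathcal L$ is join-semidistributive. We define *estimates* on intervals by three rules. Each estimate is an expression $E(f,y)$, with $y\in\mathcal L$, that is linear in $f$.

1. Zero is an estimate on $[s,s]$.
2. If $s\sqsubset u\sqsubset t$, the sum of estimates on $[s,u]$ and $[u,t]$ is an estimate on $[s,t]$.
3. Let $(s,a)$ be a step with top $t$, and let $E'$ be an estimate on its residual interval $[s,v]$. The expression equal to $f(t)-f(s)$ when $a\sqsubseteq y$, and to $E'(f,y)$ otherwise, is an estimate on $[s,t]$.

There are finitely many estimates. By induction, an estimate uses only the values of $f$ on one chain, which does not depend on $y$. For each $y$ it is a sum of at most $h$ differences of these values. Moreover,
$$E(f,y)\le f(y\sqcap t)-f(y\sqcap s)\tag{4}$$
for every submodular $f$. In rule 3, this follows from submodularity when $a\sqsubseteq y$, and from $y\sqcap t=y\sqcap v$ otherwise.

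**Claim 1.** *For every submodular $f$ and every $[s,t]$, some convex combination $\bar E$ of estimates on $[s,t]$ satisfies $\bar E(f,y)\ge\min_{[s,t]}f-f(s)$ for all $y$.*

We use induction on the size of the interval, the case $s=t$ being trivial. Let $(u,a)$ be a good step returned by CLIMB($s,t$). By induction, its residual interval has a combination of estimates that is non-negative for all $y$. Rule 3 turns it into a combination that is at least $\chi_y(a)(f(u\sqcup a)-f(u))$. By rule 2, for every greedy vector $w$ there is a combination that is at least $w\cdot\chi_y$ for all $y$. The claim now follows from (2).

**Claim 2.** *For every probability distribution $\mu$ on $\mathcal L$ there is a random pair $(E,x)$, where $E$ is an estimate on $\mathcal L$ and $x\in\mathcal L$, such that every submodular $f:\mathcal L\to[0,B]$ satisfies*
$$\mathbb E\Bigl[f(0)+\sum_y\mu(y)E(f,y)-f(x)\Bigr]\ge0.$$

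The expression in brackets is linear in $f$, and $f$ ranges over a polytope. For each single $f$, Claim 1 supplies a suitable random pair, with $x$ a minimizer. The minimax theorem then supplies one distribution that works for all $f$.

We now use exponential weights for $T=\lceil18h^2B^2\ln|\mathcal L|\rceil$ rounds. In round $i$, let $\mu_i(y)$ be proportional to $\exp(-\eta\sum_{j<i}\ell_j(y))$. Draw $(E_i,x_i)$ from the distribution of Claim 2 for $\mu_i$, which can be computed without evaluating $f$. With at most $h+2$ evaluations we learn $f(x_i)$ and the whole function $\ell_i(y)=f(0)+E_i(f,y)$.

By (4), $\ell_i\le f$. All values of $\ell_i$ lie within $hB$ of $f(0)$. For $\eta=\sqrt{2\ln|\mathcal L|/T}/(hB)$, the regret bound [4, Theorem 2.2] gives, for every outcome,
$$\frac1T\sum_i\sum_y\mu_i(y)\ell_i(y)\ \le\ \min_y\frac1T\sum_i\ell_i(y)+hB\sqrt{\frac{2\ln|\mathcal L|}{T}}\ \le\ \min f+\frac13.$$
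By Claim 2, the expected average of the values $f(x_i)$ is at most $\min f+1/3$. Since $f$ is integer-valued, the best $x_i$ is a minimizer with probability at least $2/3$. □

### 5.2 Arbitrary lattices

A lattice with $m$ irreducibles has at most $2^m$ elements. We show that exhaustive search is optimal in the worst case, up to the constant in the exponent.

**Theorem 5.2** *There is $c>0$ such that, for every large $r$, some lattice $\mathcal L$ with $O(r)$ irreducibles has the following property. Any randomized algorithm that minimizes every submodular $f:\mathcal L\to\{0,\dots,3r\}$ with probability at least $2/3$ makes at least $2^{cr}$ evaluations in the worst case.*

We hide a random set in a truncated rank function, a device used for constrained set problems by Svitkina and Fleischer [23]. The task here is to find a lattice with few irreducibles on which it works without constraints.

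**Proof:** Put $R=1000$, $d=40R$ and $D=39R$. There is $\varepsilon\in(0,1/2]$ such that, for all large $r$, some simple $d$-regular bipartite graph with parts $U,V$ of size $r$ has the following property: every subset $A$ of either part with $|A|\le\varepsilon r$ has at least $(d-2)|A|$ neighbours [13, Theorem 4.16]. Let $\delta=\lfloor\varepsilon r\rfloor$.

**Construction.** Replace each edge by two opposite arcs, and let $Z$ be the set of arcs. Write $\bar S=Z\setminus S$, and let $Z_v$ be the set of arcs incident with $v$. The *weight* $\mathrm{wt}_v(S)$ counts each arc of $S$ entering $v$ as $R$, and each arc leaving $v$ as $1$. For $W\in\{U,V\}$, put
$$\rho_W(S)=\sum_{v\in W}\min(D,\mathrm{wt}_v(S)),\qquad \mathrm{cl}_W(S)=S\cup\bigcup\{Z_v\mid v\in W,\ \mathrm{wt}_v(S)\ge D\}.$$
The sets $Z_v$, $v\in W$, partition $Z$. Hence $\mathrm{cl}_W$ is a closure operator. The set function $\rho_W$ is non-decreasing and submodular.

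Call a set *$W$-open* if its complement is closed under $\mathrm{cl}_W$. Let $\mathrm{int}(S)=Z\setminus\mathrm{cl}_U(\bar S)$ be the largest $U$-open subset of $S$. Define
$$\mathcal L=\{\mathrm{cl}_V(O)\mid O\text{ is }U\text{-open}\},$$
ordered by inclusion. Every $F\in\mathcal L$ satisfies $F=\mathrm{cl}_V(\mathrm{int}\,F)$, and $\mathcal L$ is a lattice with
$$F\sqcup G=\mathrm{cl}_V(F\cup G),\qquad F\sqcap G=\mathrm{cl}_V(\mathrm{int}(F\cap G)).$$

Each $F\in\mathcal L$ is the join of the elements $\mathrm{cl}_V(Z_u\cap\mathrm{int}\,F)$, $u\in U$. It is also the meet of the elements $\mathrm{cl}_V(\mathrm{int}(F\cup\bar Z_v))$, $v\in V$, since these lie between $F$ and $F\cup\bar Z_v$. Each $Z_v$ has $4^d$ subsets, so $\mathcal L$ has at most $2\cdot4^dr=O(r)$ irreducibles.

Mark each vertex independently with probability $1/10$. Let $X_W$ be the set of arcs whose head is a marked vertex of $W$ or an unmarked vertex outside $W$. Thus $X_U=\bar X_V$. Put
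$$\kappa_W(S)=\rho_W(S\cup X_W)-\rho_W(X_W),\qquad g_W=\min(3\delta,\rho_W),\qquad\varphi_W=\min(g_W,\delta+\kappa_W).$$
These functions are non-decreasing. Like $\rho_W$, they are unchanged when $S$ is replaced by $\mathrm{cl}_W(S)$. For $F\in\mathcal L$ define
$$f_0(F)=g_V(F)+g_U(\bar F),\qquad f(F)=\varphi_V(F)+\varphi_U(\bar F).$$
Only $f$ depends on the marking. Its values are integers between $0$ and $6\delta\le3r$.

**Claim 1.** *The function $f$ is submodular, and $\min f\le2\delta$.*

If $\alpha,\gamma$ are submodular set functions and $\alpha-\gamma$ is non-decreasing, then $\min(\alpha,\gamma)$ is submodular [19]. The mixed case follows from $\alpha(S)+\gamma(T)\ge\alpha(S\cap T)+\gamma(S\cup T)$. Now $\rho_W-\kappa_W$ is non-decreasing, by submodularity of $\rho_W$. Applying this fact to $\rho_W$ and $\delta+\kappa_W$, and then to their minimum and $3\delta$, shows that $\varphi_W$ is submodular.

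We have $\varphi_V(F\sqcup G)=\varphi_V(F\cup G)$ and $F\sqcap G\subseteq F\cap G$, so the first term of $f$ is submodular on $\mathcal L$. The second is submodular because the complements of $F\sqcup G$ and $F\sqcap G$ are contained in $\bar F\cap\bar G$ and $\mathrm{cl}_U(\bar F\cup\bar G)$, respectively.

Finally, $F=\mathrm{cl}_V(\mathrm{int}\,X_V)$ satisfies $F\subseteq\mathrm{cl}_V(X_V)$ and $\bar F\subseteq\mathrm{cl}_U(X_U)$. So $\kappa_V(F)=\kappa_U(\bar F)=0$, and $f(F)\le2\delta$.

**Claim 2.** *Let $O$ be $U$-open, and let $A=\{u\in U\mid O\cap Z_u\ne\emptyset\}$. Then $\mathbb E\,\kappa_V(O)\ge\frac45g_V(O)$, and $g_V(O)=3\delta$ if $|A|\ge\delta$. The same holds with $U$ and $V$ interchanged.*

Suppose first that $|A|\le\delta$. For $u\in A$ we have $\mathrm{wt}_u(\bar O)<D$, so $O$ contains at least $d-D=R$ arcs leaving $u$. Let $N\ge R|A|$ be the number of arcs of $O$ directed from $U$ to $V$, and let $\Gamma$ be the set of their heads. The $d|A|$ arcs leaving $A$ have at least $(d-2)|A|$ heads, and deleting an arc loses at most one head. So $|\Gamma|\ge N-2|A|\ge(R-2)|A|$, and
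$$3|A|\le R|\Gamma|\le\rho_V(O)\le RN+d|A|\le R|\Gamma|+42R|A|\le1.05\,R|\Gamma|.$$

Suppose that $v\in\Gamma$ is unmarked and has at least $2R$ marked neighbours. Then no arc entering $v$ lies in $X_V$, and $\mathrm{wt}_v(X_V)\le d-2R=D-R$. So $v$ contributes at least $R$ to $\kappa_V(O)$. The number of marked neighbours has mean $4R$ and variance below $4R$. By Chebyshev's inequality, $v$ has both properties with probability at least $0.89$. Therefore
$$\mathbb E\,\kappa_V(O)\ge0.89\,R|\Gamma|\ge\tfrac45\rho_V(O).$$

If $|A|\ge\delta$, keep only the arcs of $O$ at $\delta$ vertices of $A$. This gives a $U$-open set $O'\subseteq O$ with $\rho_V(O')\ge3\delta$ and $\mathbb E\,\kappa_V(O')\ge\frac45\cdot3\delta$. The claim follows by monotonicity and by the symmetry between $U$ and $V$.

**Claim 3.** *For every $F\in\mathcal L$, we have $f_0(F)\ge3\delta$ and $\Pr[f(F)\ne f_0(F)]\le2^{-\Omega(r)}$, uniformly in $F$.*

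Let $O=\mathrm{int}\,F$, with $A$ as in Claim 2. If $|A|\ge\delta$, then $g_V(F)=3\delta$. Otherwise at least $r-\delta\ge\delta$ vertices each contribute $D$ to $\rho_U(\bar O)=\rho_U(\bar F)$, so $g_U(\bar F)=3\delta$.

Since $F=\mathrm{cl}_V(O)$, the event $\varphi_V(F)\ne g_V(F)$ implies
$$\kappa_V(O)<g_V(O)-\delta\le\tfrac45g_V(O)-\tfrac25\delta\le\mathbb E\,\kappa_V(O)-\tfrac25\delta.$$
Changing one of the $2r$ independent marks changes $\kappa_V(O)$ by at most $2dR$. By the bounded differences inequality [20], this event has probability at most
$$\exp\left(-\frac{2(2\delta/5)^2}{2r(2dR)^2}\right)=2^{-\Omega(r)}.$$
The set $\bar F$ is $V$-open, so the same bound holds for the event $\varphi_U(\bar F)\ne g_U(\bar F)$. This proves the claim.

Now consider an algorithm making at most $q$ evaluations, and let it also evaluate its output. Fix its random choices and run it with the answers of $f_0$. By Claim 3, $f$ agrees with $f_0$ at all the queried points, except with probability $(q+1)2^{-\Omega(r)}$. When they agree, the run on $f$ is identical and its output has value at least $3\delta$. By Claim 1, this output is not a minimizer. Success with probability $2/3$ therefore requires $q=2^{\Omega(r)}$. □

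## 6 Conclusion

We have shown that submodular functions can be minimized in time quasi-polynomial in the size of the tables on all join- or meet-semidistributive lattices, and on Mal'tsev products of a fixed number of such classes. We have also shown that no subexponential bound holds for all lattices.

We have not obtained a polynomial algorithm for SFM($\mathbf S$). Theorem 5.1 shows that evaluations are not the obstacle when the values are small integers, but its proof uses distributions over the whole lattice.

It is also open whether the exponent in Theorem 4.10 must grow with $k$. A negative answer would give a quasi-polynomial algorithm for all lattices built from distributive ones by Mal'tsev products.

## References

[1] K.V. Adaricheva, V.A. Gorbunov, and V.I. Tumanov. Join-semidistributive lattices and convex geometries. *Advances in Mathematics*, 173:1–49, 2003.

[2] J.M. Bilbao, E. Lebrón, and N. Jiménez. The core of games on convex geometries. *European Journal of Operational Research*, 119:365–372, 1999.

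[3] N. Caspard. The lattice of permutations is bounded. *International Journal of Algebra and Computation*, 10:481–489, 2000.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin. Supermodular functions and the complexity of Max CSP. *Discrete Applied Mathematics*, 149:53–72, 2005.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[7] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[8] R. Freese, J. Ježek, and J.B. Nation. *Free Lattices*. American Mathematical Society, 1995.

[9] S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa. Minimizing submodular functions on diamonds via generalized fractional matroid matchings. *Journal of Combinatorial Theory, Ser. B*, 157:294–345, 2022.

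[10] B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[11] W. Geyer. On Tamari lattices. *Discrete Mathematics*, 133:99–122, 1994.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43:439–561, 2006.

[14] S. Huang and D. Tamari. Problems of associativity: a simple proof for the lattice property of systems ordered by a semi-associative law. *Journal of Combinatorial Theory, Ser. A*, 13:7–13, 1972.

[15] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48:761–777, 2001.

[16] K. Kashiwabara and Y. Okamoto. A greedy algorithm for convex geometries. *Discrete Applied Mathematics*, 131:449–465, 2003.

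[17] A. Krokhin and B. Larose. Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. *SIAM Journal on Discrete Mathematics*, 22:312–328, 2008.

[18] F. Kuivinen. On the complexity of submodular function minimisation on diamonds. *Discrete Optimization*, 8:459–477, 2011.

[19] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[21] R. Mizutani. A polynomial time algorithm for minimizing submodular functions on modular lattices. arXiv:2612.47210, 2026.

[22] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Ser. B*, 80:346–355, 2000.

[23] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.

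[24] J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *FOCS'12*, pages 669–678, 2012.

[25] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
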